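\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Chimera states in strongly coupled populations of quadratic integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that stable chimera states in two populations of identical quadratic integrate-and-fire neurons are not restricted to weak coupling. For tonically firing neurons and any fixed electrical couplings, not both zero, a stable chimera exists for every sufficiently strong cross-inhibition, provided that self-inhibition exceeds it by an amount in an explicit logarithmic window. For an open cone of excitatory couplings, stable chimeras persist when all four coupling constants are scaled to infinity together. Both families are constructed in the thermodynamic limit. In every sufficiently large finite network they last forever, for an open set of initial conditions. Finally, we show that the exact mean-field model synchronizes from almost every initial condition if the chemical couplings $J_s,J_c$ and the electrical couplings $g_s,g_c$ satisfy $|J_s-J_c|<2\pi\sqrt{g_sg_c}$, whatever their overall strength.
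\end{abstract}

\maketitle

\begin{quotation}
In a chimera state, one group of identical oscillators synchronizes while an equivalent group does not. The theory of these states rests largely on the Kuramoto model, which describes spiking neurons when their synapses are weak. Simulations have suggested that chimeras of quadratic integrate-and-fire neurons are lost together with this approximation. Here we use exact equations that remain meaningful when a whole population fires at once. They lead to two mechanisms that sustain chimeras at arbitrarily strong coupling, and to a condition that rules out stable chimeras at every strength.
\end{quotation}

\section{Introduction}

Chimera states were first described in rings of phase oscillators~\cite{KB}, and their simplest setting is a pair of populations~\cite{MKB,AMSW}. Clusella, Pietras and Montbri\'o~\cite{CPM} connected this setting to quadratic integrate-and-fire (QIF) neurons with gap junctions and chemical synapses. They reduced the weakly coupled network to a Kuramoto model (KM), and found chimeras when chemical coupling dominates. In their simulations of inhibitory networks, the basins of these states shrank as all couplings were multiplied by a common factor. This led them to suggest that QIF chimeras can be observed only at weak coupling. They also identified an obstacle to going further: exact neural mass models (NMMs)~\cite{MPR,PDR} diverge when a population fires in unison.

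The closest studies at finite coupling are numerical. Paz\'o and Montbri\'o~\cite{PM} obtained three exact equations for chimeras of Winfree oscillators and explored them at moderate coupling. Ratas and Pyragas~\cite{RP} found chimera-like states in strongly coupled heterogeneous QIF populations, neither of which is fully synchronized. Related states occur in leaky integrate-and-fire networks~\cite{OPT,BOP}. For phase oscillators, finite populations have been studied numerically~\cite{PAAL,LK}, and there are existence proofs for weakly interacting groups~\cite{AB,BA}. We know of no earlier proof of stable chimeras in strongly coupled spiking networks.

We consider the model of Ref.~\onlinecite{CPM}, with identical neurons, instantaneous synapses and symmetric reset at infinity. The electrical couplings are $g_s,g_c\ge0$ and the chemical couplings are $J_s,J_c$, where $s$ and $c$ stand for self and cross. There are four results.
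\begin{enumerate}
\item Fix the input current at $1$ and any $g_s,g_c$, not both zero. For all sufficiently negative $J_c$, the infinite network has a stable chimera when $(J_c-J_s)/\log|J_c|$ lies in a given compact subset of an explicit interval (Theorem~\ref{T1}). All four couplings can therefore be arbitrarily strong.
\item For an open cone of couplings with $J_s,J_c>0$, the infinite network has a stable chimera at every sufficiently large common scale (Theorem~\ref{T2}).
\item Every stable periodic chimera persists for all time in large finite networks started sufficiently close to it (Theorem~\ref{T3}).
\item If $|J_s-J_c|<2\pi\sqrt{g_sg_c}$, almost every solution of the NMM synchronizes completely (Theorem~\ref{T4}).
\end{enumerate}
We do not decide whether \emph{inhibitory} chimeras can survive an unlimited common rescaling of the couplings.

Section II defines the model and Sec.~III derives the exact equations. Sections IV to VII prove the four results in turn, and Sec.~VIII discusses their scope.

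\section{Two populations of QIF neurons with electrical and chemical synapses}

Time is measured in units of the membrane time constant. The voltages in population $\sigma\in\{1,2\}$ obey
\begin{equation}
\dot V=V^2+\eta-GV+I_\sigma,\qquad
I_\sigma=\sum_{\tau=1,2}\big(g_{\sigma\tau}\langle V\rangle_\tau+J_{\sigma\tau}r_\tau\big).
\label{qif}
\end{equation}
A neuron fires at $V=+\infty$ and restarts from $-\infty$. Here $\langle V\rangle_\tau$ is the mean voltage of population $\tau$, and $r_\tau$ is the mean of its Dirac spike trains. The coupling matrices have diagonal entries $g_s,J_s$ and off-diagonal entries $g_c,J_c$. We write
\[
G=g_s+g_c,\qquad j_{\sigma\tau}=J_{\sigma\tau}/\pi,\qquad \Delta=j_s-j_c .
\]
Rescaling voltage and time shows that multiplying all couplings by $s>0$ is equivalent to replacing $\eta$ by $\eta/s^2$.

Both terms of the input are singular at spikes. To express the symmetric reset, we read each voltage in $\langle V\rangle_\tau$ as a principal value in time. By a \emph{solution} we mean that $I_\sigma=\dot A_\sigma$ with $A_\sigma\in L^2_{\rm loc}$, and that each $U=V-A_\sigma$ solves
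\begin{equation}
\dot U=(U+A_\sigma)^2+\eta-G(U+A_\sigma)
\label{ric}
\end{equation}
on the circle $\mathbb R\cup\{\infty\}$. Subtracting a primitive is the usual device for singular potentials~\cite{SS}. Local existence is shown in Lemma~\ref{L2}. Our statements about finite networks hold for every solution, so they do not require uniqueness.

\section{Derivation of exact equations for chimera states}

We first write a network of any size as a shifted NMM. We then specialize to chimeras and relate their different stability multipliers.

\subsection{Watanabe--Strogatz variables}

Equation~\eqref{ric} has real, locally integrable coefficients. It therefore acts by M\"obius maps that preserve the upper half-plane $\mathbb H$. Let $w_\sigma=v_\sigma+iy_\sigma\in\mathbb H$ be any complex solution of the voltage equation with input $I_\sigma$. Substitution shows that the real solutions are
\begin{equation}
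V=v_\sigma+y_\sigma\tan(\varphi_\sigma+\alpha),\qquad \dot\varphi_\sigma=y_\sigma,
\label{ws}
\end{equation}
with constant $\alpha\in\mathbb R/\pi\mathbb Z$. This is the Watanabe--Strogatz representation~\cite{WS,PCP}. We denote the distribution of $\alpha$ in population $\sigma$ by $\nu_\sigma$. The inputs depend only on the voltages, so we may choose a new $w_\sigma$ at any time and change $\nu_\sigma$ accordingly.

Define
\[
K_{\sigma\tau}(\varphi)=-g_{\sigma\tau}\log|2\cos\varphi|-j_{\sigma\tau}\arctan(\tan\varphi),\qquad
E_{\sigma\tau}(\varphi)=\int K_{\sigma\tau}(\varphi+\alpha)\,d\nu_\tau(\alpha).
\]
The kernel has zero mean, and $K'_{\sigma\tau}=g_{\sigma\tau}\,{\rm p.v.}\tan\varphi-j_{\sigma\tau}+J_{\sigma\tau}\delta_{\pi/2}$. Hence
\[
I_\sigma=\sum_\tau\Big[g_{\sigma\tau}v_\tau+j_{\sigma\tau}y_\tau+\frac{d}{dt}E_{\sigma\tau}(\varphi_\tau)\Big].
\]
The network is thus equivalent to
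\begin{equation}
\frac{d\hat w_\sigma}{dt}=F_\sigma(w_1,w_2),\qquad \dot\varphi_\sigma=y_\sigma,\qquad
w_\sigma=\hat w_\sigma+\sum_\tau E_{\sigma\tau}(\varphi_\tau),
\label{net}
\end{equation}
where $\hat w_\sigma$ is absolutely continuous and
\begin{equation}
F_\sigma=w_\sigma^2+\eta-Gw_\sigma+\sum_\tau(g_{\sigma\tau}v_\tau+j_{\sigma\tau}y_\tau).
\label{nmm}
\end{equation}
If $\nu_\tau$ is uniform, population $\tau$ is Lorentzian, its firing rate is $y_\tau/\pi$, and $E_{\sigma\tau}=0$. With both measures uniform we recover the NMM $\dot w_\sigma=F_\sigma$ of Refs.~\onlinecite{MPR,PDR}. Since $K_{\sigma\tau}$ can be approximated in $L^4$ by continuous functions, weak convergence of $\nu_\tau$ implies convergence of $E_{\sigma\tau}$ in $L^4$.

\subsection{One fully synchronized population}

Let $\nu_1$ be uniform and let $\nu_2$ be the unit mass at $0$. With $\varphi_2$ as independent variable, Eq.~\eqref{net} has an integrable local Lipschitz constant, so its solutions are unique. Write $w=w_1=v+iy$, let $V$ be the common voltage of population 2, and put $x=v-V$. Between spikes of $V$,
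\begin{equation}
\dot w=w^2+\eta+j_sy-g_cx-iGy,\qquad
\dot V=V^2+\eta+j_cy+g_cx .
\label{chi}
\end{equation}
At a spike $|V\cos\varphi_2|\to y_2$, and the continuity of $\hat w_1$ means that
\begin{equation}
w-g_c\log|V|\quad\text{jumps by }J_c .
\label{jump}
\end{equation}
Setting $Y=-1/V$ and $W=w+g_c\log|Y|$ cancels the pole:
\begin{equation}
\begin{aligned}
\dot Y&=1+g_cY+Y^2(\eta+j_cy+g_cv),\\
\dot W&=w^2+\eta+j_sy-g_cv-iGy+g_c^2+g_cY(\eta+j_cy+g_cv).
\end{aligned}
\label{reg}
\end{equation}
Conversely, along a solution of Eqs.~(\ref{chi},\ref{jump}) the function $Y$ is $C^1$ near each spike and has a simple zero there. The primitives of the inputs then contain only jumps and logarithms, so we obtain a solution of the network.

We will repeatedly use the following consequence of Gronwall's inequality. If the right-hand sides of $d\xi/ds=f(s,\xi)$ converge near a solution in the norm $\int\|f(s,\cdot)\|_{C^1}ds$, then the solution maps converge in $C^1$. We call this the $L^1C^1$ norm. It is finite for $dW/dY$ near $Y=0$. Return maps of Eqs.~(\ref{chi},\ref{jump}) are therefore $C^1$, and depend continuously in $C^1$ on the parameters.

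A \emph{periodic chimera} is a periodic solution of Eqs.~(\ref{chi},\ref{jump}) with $y>0$ along which $V$ fires. It is \emph{stable} if both eigenvalues of the derivative $D\Pi$ of its return map lie inside the unit circle.

\subsection{A sum rule for the multipliers}

A chimera must also resist perturbations that split population 2. By Eq.~\eqref{ws}, infinitesimal voltage differences in that population are proportional to $\Xi=y_2\sec^2\varphi_2$. Between spikes $\dot\Xi=(2V-G)\Xi$, and $\Xi/V^2$ is continuous across them. Let $m_\perp=\Xi(T)/\Xi(0)$, where $T$ is the period.

\begin{lemma}\label{L1}
For every periodic chimera,
\begin{equation}
\det D\Pi=e^{2g_sT}m_\perp=\exp\oint2(g_s-Q)\,dt,\qquad
Q=\frac{(g_s-g_c)x^2+\Delta xy}{x^2+y^2}.
\label{sum}
\end{equation}
In particular, a stable chimera has $m_\perp<1$.
\end{lemma}

\begin{pf}
The difference $d=w-V$ obeys
\begin{equation}
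\dot d=(w+V-G)d+(g_s-g_c)x+\Delta y .
\label{d}
\end{equation}
Thus $\frac{d}{dt}\log|d|^2=2(v+V-G)+2Q$, while $\frac{d}{dt}\log y=2v-G$. The quantity $y\Xi/|d|^2$ has logarithmic derivative $-2Q$ and is continuous at spikes. This gives $m_\perp=\exp(-2\oint Q\,dt)$.

The divergence of Eq.~\eqref{chi} is $4v+2V-2g_c-G$. Between spikes, the volume with density $1/(y|d|^2)$ therefore expands at the rate $2(g_s-Q)$. Its flux through the sections $Y=\pm c$ has density $\dot Y/(y|1+Yw|^2)$, which tends to $1/y$ as $c\to0$. By Eq.~\eqref{reg}, the Jacobian in $(v,y)$ of the passage between these sections tends to $1$. Spikes thus contribute nothing to Liouville's formula, and Eq.~\eqref{sum} follows.
\end{pf}

\section{Chimera states for strong inhibition}

In this section $\eta=1$, which covers every $\eta>0$ by scaling. We fix $g_s,g_c\ge0$ with $G>0$ and set
\[
J_c=-1/\varepsilon,\qquad J_s=J_c-2\kappa L,\qquad L=\log(1/\varepsilon),
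\]
so that $\Delta=-2\kappa L/\pi$. We compute the return map as $\varepsilon\to0$, uniformly for $\kappa$ in compact subsets of $(0,\infty)$. A cycle has three stages. First, population 2 fires. Second, most of population 1 fires in a brief volley. Finally, both populations recover.

\subsection{Phase variables}

Write
\[
w=-\cot\zeta,\qquad \zeta=\vartheta+ib,\qquad V=-\cot\Theta,\qquad a=\Theta-\vartheta .
\]
The Kuramoto order parameter of population 1 is $e^{2i\zeta}$. Thus $b$ is its width and $a$ is its lag behind population 2. Let $\chi=-\arg\sin(a-ib)$, so that $\tan\chi=\tanh b/\tan a$. Our coordinates are $\vartheta$ and
\begin{equation}
p=\frac{\pi\varepsilon}{2Lb},\qquad q=\frac{\pi}{2L\chi}.
\label{pq}
\end{equation}

We keep $(p,q)$ in a square $\mathcal K=[1/C,C]^2$. The symbol $O_1(f)$ denotes a function that is $O(f)$ together with its first derivatives in $p$ and $q$. For example, $a=\varepsilon q/p+O_1(\varepsilon/L^2)$. Put $M=2C^2$, so that $2/M\le q/p\le M/2$ on $\mathcal K$. The three stages are delimited by the successive sections
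\[
\vartheta=-M\varepsilon,\qquad \vartheta=-\varepsilon/M,\qquad \vartheta=\varepsilon/M,\qquad \vartheta=\pi-M\varepsilon,
\]
of which the last is identified with the first. Initial values range over a compact subset of $\{0<q<p\}$, and we write
\[
z=1-q/p\in(0,1).
\]
The limiting ranges of $(p,q)$ found below do not depend on $M$. We choose $C$ so large that they lie in the interior of $\mathcal K$.

\subsection{The spike of the synchronized population}

Introduce $u=\varepsilon v$, $m=\varepsilon Ly$ and $X=Y/\varepsilon$. We use $X$ as independent variable in Eq.~\eqref{reg}, with unknowns $m$ and $\hat u=u+\varepsilon g_c\log|X|$. On bounded sets, $\dot Y\to1$ and $\varepsilon^2j_{s,c}\,y=O(1/L)$, and $\varepsilon\log|X|\to0$ in $L^2$. The equations therefore converge in $L^1C^1$ to
\[
\frac{du}{dX}=u^2,\qquad \frac{dm}{dX}=2um .
\]
By Eq.~\eqref{jump}, $u$ jumps by $-1$ at $X=0$.

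On the first two sections we have, up to errors that vanish in $C^1$,
\[
u=-\varepsilon/\vartheta,\qquad p=\frac{\pi u^2}{2m},\qquad \frac qp=X+\frac1u .
\]
The last two expressions are constant along the limiting flow. The orbit starts at $X=q/p-M<0$ and reaches $X=0$ with $u=p/q$. The jump changes $u$ into $zu$ and leaves $m$ unchanged. Then $u$ grows and crosses the exit section $u=M$ transversally. The first stage thus converges in $C^1$ to
\begin{equation}
(p,q)\mapsto(pz^2,\,qz).
\label{s1}
\end{equation}

\subsection{Equations between spikes}

Now let $-\varepsilon/M\le\vartheta\le\pi-M\varepsilon$. Put
\[
N=|\sin\zeta|^2=\sin^2\vartheta+\sinh^2b,\qquad S=\sinh b\cosh b,
\]
and $n_a=|\sin\vartheta|+\varepsilon$, $n_b=|\sin\vartheta|+\varepsilon/L$. Then $N\asymp n_b^2$, and the choice of $M$ gives $\sin\Theta\asymp n_a$. Moreover,
\[
y=\frac SN,\qquad w-V=\frac{\sin(\zeta-\Theta)}{\sin\zeta\,\sin\Theta}=O_1\Big(\frac{\varepsilon}{n_an_b}\Big).
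\]
Equation~\eqref{chi} becomes $\dot\zeta=1+P_1\sin^2\zeta$ and $\dot\Theta=1+P_2\sin^2\Theta$, with
\[
P_1=j_sy-g_cx-iGy,\qquad P_2=j_cy+g_cx .
\]
Since $j_sS=O_1(1/L)$ and $xN=O_1(\varepsilon)$, the real part of the first equation gives
\begin{equation}
\dot\vartheta=1+O_1(1/L).
\label{th}
\end{equation}
Its imaginary part is
\[
\dot b=(j_sy-g_cx)S\sin2\vartheta-GS\big(1-2\cos^2\vartheta\,\sinh^2b/N\big).
\]
Using $-j_sbp=(1+2\kappa\varepsilon L)/(2L)$, we obtain
\begin{equation}
\dot p=Gp+\frac{\sin2\vartheta}{2LN}+O_1\Big(\frac{\varepsilon}{n_b}\Big).
\label{p}
\end{equation}

For $\chi=-\operatorname{Im}\log\sin(\Theta-\zeta)$ we use the identity
$\cot(\Theta-\zeta)(\sin^2\Theta-\sin^2\zeta)=\frac12(\sin2\Theta+\sin2\zeta)$. It yields
\[
\dot\chi=-P_2S\cos2\vartheta+\operatorname{Im}\big[(P_1-P_2)\cot(\Theta-\zeta)\sin^2\zeta\big].
\]
Here $P_1-P_2=-2g_c(w-V)+[\Delta+i(g_c-g_s)]y$. The first part contributes
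\[
2g_c\operatorname{Im}[\cos(a-ib)\sin\zeta]/\sin\Theta=O_1(b/n_a).
\]
For the second part, we have $\sin^2\zeta/N=1+O_1(b/n_b)$ and
\[
S\cot(a-ib)=e^{i\chi}\sin\chi\,\frac{\cosh b\,\cos(a-ib)}{\cos a}=e^{i\chi}\sin\chi\,[1+O_1(\varepsilon^2)].
\]
As $\chi\Delta=O_1(1)$ and $xS=O_1(b/n_b)$, it follows that
\begin{equation}
\dot\chi=\Delta\sin^2\chi+(g_c-g_s)\sin\chi\cos\chi-\frac{j_cS^2\cos2\vartheta}{N}+O_1\Big(\frac b{n_b}\Big).
\label{ch}
\end{equation}
In terms of $q$, this reads
\begin{equation}
\dot q=\kappa+(g_s-g_c)q-\frac{q^2}{\pi p}\,\frac{b\cos2\vartheta}{N}+O_1\Big(\frac1{L^2}+\frac{\varepsilon}{n_b}\Big).
\label{q}
\end{equation}

The explicit terms of Eqs.~(\ref{p},\ref{q}) have bounded $L^1C^1$ norms with respect to $\vartheta$, and $\int\varepsilon\,d\vartheta/n_b=O(\varepsilon L)$. By Eq.~\eqref{th}, we may therefore replace $t$ by $\vartheta$ and drop the remainders. The resulting error tends to zero in $L^1C^1$.

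\subsection{Volley and recovery}

During the volley, $|\vartheta|\le\varepsilon/M$. The right-hand side of Eq.~\eqref{p} has norm $O(\log L/L)$ there, and only the third term of Eq.~\eqref{q} survives. With $\vartheta=\pi\varepsilon s/(2L)$, the equations converge in $L^1C^1$ on the whole $s$-axis to
\[
\frac{dp}{ds}=0,\qquad \frac{d}{ds}\frac1q=\frac{1}{\pi(1+p^2s^2)} .
\]
Hence $1/q$ increases by $1/p$. Applied to the output of Eq.~\eqref{s1}, this gives
\begin{equation}
(pz^2,\,qz)\mapsto(pz^2,\,qz^2),
\label{s2}
\end{equation}
because $1/(qz)+1/(pz^2)=1/(qz^2)$.

During recovery, $\varepsilon/M\le\vartheta\le\pi-M\varepsilon$. The third term of Eq.~\eqref{q} now has norm $O(1/L)$. In Eq.~\eqref{p}, replacing $\sin2\vartheta/(2LN)$ by $L^{-1}\cot\vartheta$ costs $O(L^{-3})$. For $\bar p=p-L^{-1}\log\sin\vartheta$, the equations therefore converge to
\[
\frac{d\bar p}{d\vartheta}=G\bar p,\qquad \frac{dq}{d\vartheta}=\kappa+(g_s-g_c)q .
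\]
We have $0\le\bar p-p\le1+o(1)$ throughout, and $\bar p-p\to1$ at both ends. In particular $(p,q)$ stays in $\mathcal K$. The last stage converges in $C^1$ to
\begin{equation}
(p,q)\mapsto\big(\Lambda(p+1)-1,\ \mu q+\kappa h\big),
\label{s3}
\end{equation}
where
\[
\Lambda=e^{\pi G},\qquad \mu=e^{\pi(g_s-g_c)},\qquad h=\int_0^\pi e^{(g_s-g_c)t}dt .
\]

\subsection{Analysis of the return map}

Composing Eqs.~(\ref{s1},\ref{s2},\ref{s3}), we conclude that the return map converges in $C^1$, on compact subsets of $\{0<q<p\}$, to
\begin{equation}
\Pi_\infty(p,q)=\big(\Lambda-1+\Lambda pz^2,\ \kappa h+\mu qz^2\big),\qquad z=1-q/p .
\label{map}
\end{equation}
This map takes the place of the KM in the present limit. To describe its fixed points, define
\[
\kappa(z)=\frac{(\Lambda-1)(1-z)(1-\mu z^2)}{h\,(1-\Lambda z^2)},\qquad
f(z)=1-2(\Lambda-\mu)z+(\Lambda-3\mu)z^2+\Lambda\mu z^4 .
\]
We have $f(0)=1$ and $f(\Lambda^{-1/2})=2(1-\mu/\Lambda)(1-\sqrt\Lambda)\le0$. Let $z_*\le\Lambda^{-1/2}$ be the first positive zero of $f$. Since $h\kappa'=-(\Lambda-1)f/(1-\Lambda z^2)^2$, the function $\kappa$ maps $(0,z_*)$ bijectively onto a nonempty open interval.

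\begin{theorem}\label{T1}
Let $\eta=1$, let $g_s,g_c\ge0$ be not both zero, and let $\mathcal Z\subset(0,z_*)$ be compact. There is $J_0$ such that a stable periodic chimera exists whenever
\[
J_c<-J_0,\qquad J_s=J_c-2\kappa(z)\log|J_c|,\qquad z\in\mathcal Z .
\]
As $J_c\to-\infty$, its period tends to $\pi$ and $m_\perp\to z^4$. The synchronized population fires once per period. The mean number of spikes per neuron and period in the other population is
\begin{equation}
1-\frac{(1+z)(1-\Lambda z^2)+o(1)}{2z^2(\Lambda-1)\log|J_c|}.
\label{rate}
\end{equation}
\end{theorem}

\begin{pf}
For $\kappa=\kappa(z)$, the map \eqref{map} fixes
\[
p=\frac{\Lambda-1}{1-\Lambda z^2},\qquad q=(1-z)p .
\]
Its derivative there is
\[
\begin{pmatrix}\Lambda z(2-z)&-2\Lambda z\\ 2\mu z(1-z)^2&\mu z(3z-2)\end{pmatrix}.
\]
As $\mu\le\Lambda$, the determinant $\Lambda\mu z^4$ lies in $(0,1)$, and the trace $(\Lambda-\mu)z(2-z)+2\mu z^2$ is positive. Also $1-\operatorname{tr}+\det=f(z)>0$. Both eigenvalues thus lie inside the unit circle. By $C^1$ convergence, the true return map has a stable fixed point nearby. The period follows from Eq.~\eqref{th}, and $m_\perp$ from Lemma~\ref{L1}.

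To count spikes, let $\phi=\arg(w-V)$. It runs from $0$ to $\pi$ between two spikes of $V$. The imaginary part of $\dot d/d$ in Eq.~\eqref{d} gives
\[
\oint y\,dt=\pi+\oint\big[\Delta\sin^2\phi+(g_s-g_c)\sin\phi\cos\phi\big]dt .
\]
The first two stages contribute $O(\varepsilon L)$ to the last integral. During recovery $\phi=\pi-\chi+O(b/n_b)$. By Eq.~\eqref{ch}, that stage contributes the increment of $\chi$, up to $O(L^{-2})$. Therefore
\[
\frac1\pi\oint y\,dt=1-\frac1{2L}\Big(\frac1{qz^2}-\frac1q\Big)+o(1/L),
\]
which is Eq.~\eqref{rate}.
\end{pf}

The inhibitory pulse reaches population 1 just before it fires and widens it by the factor $z^{-2}$. For small $z$ this offsets any contraction produced by the gap junctions, while $D\Pi_\infty$ is small.

The modulus $R=e^{-2b}$ of the order parameter is close to one in these states, with $1-R\asymp1/(|J_c|\log|J_c|)$ during recovery. Strong inhibition has a similar effect even on the asynchronous state of an isolated population, for which $1-R\asymp1/|J_s|$. The populations are more clearly distinguished by their mean frequencies, as in Ref.~\onlinecite{AB}. By Eq.~\eqref{rate}, this difference decays only logarithmically.

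\section{Chimera states along rays of excitatory coupling}

We turn to the limit in which all couplings grow in proportion. Here a different mechanism operates, and population 1 stays close to its asynchronous state.

\begin{theorem}\label{T2}
There are a nonempty open set $\mathcal U\subset(0,\infty)^4$ and a constant $s_0$ with the following property. For every $\eta\in\mathbb R$, every $s>s_0\sqrt{|\eta|}$ and every $(g_s,g_c,J_s,J_c)\in s\,\mathcal U$, a stable periodic chimera exists. Given $\epsilon>0$, one can choose $\mathcal U$ and $s_0$ so that the firing rate of population 1 is constant to relative accuracy $\epsilon$, and the mean rate of population 2 is less than $\epsilon$ times that of population 1.
\end{theorem}

\begin{pf}
By scaling and continuity in the parameters, it suffices to find such a chimera for
\[
\eta=g_s=0,\qquad j_s=1,\qquad j_c=g_c=\gamma=\omega^2,\qquad \omega=\frac{2\sqrt2}{4k+1},
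\]
with $k$ a large integer. Subtract $\gamma/2$ from $v$ and $V$, keeping their names. Put $y=1+u$ and $V=-\omega\cot\Theta$. Equation~\eqref{chi} becomes
\begin{equation}
\begin{aligned}
\dot u&=2v(1+u),\qquad \dot v=-u+v^2-u^2+\gamma^2/4-\gamma\omega\cot\Theta,\\
\dot\Theta&=\omega(1+e),\qquad e=(u+v+\gamma/4)\sin^2\Theta .
\end{aligned}
\label{exc}
\end{equation}

\emph{Existence.} Let $\ell(\Theta)=\log\min(1,|\sin\Theta|/\omega)$. Both $\int_0^\pi|\ell|\,d\Theta$ and $\int_0^\pi\ell^2d\Theta$ are $O(\omega)$. The variable $\hat v=v+\gamma\ell$ jumps by $\pi\gamma$ at each spike, and
\[
\frac{du}{d\Theta}=\frac{2\hat v}{\omega}-\frac{2\gamma\ell}{\omega}+\cdots,\qquad
\frac{d\hat v}{d\Theta}=-\frac u\omega+\gamma(\ell'-\cot\Theta)+\cdots .
\]
Give $\xi=(u,\hat v)$ the norm $(u^2+2\hat v^2)^{1/2}$. On a small ball of radius $\rho\ge\gamma$, the omitted terms are $O((\rho+\gamma|\ell|)^2/\omega)$. Their $L^1$ norm is $O(\rho^2/\omega)$, and that of their derivatives is $O(\rho/\omega)$. The two forcing terms and the jump have total size at most $C_1\omega^2\log(1/\omega)$.

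The linear part is an isometry. Over one cycle it gives the rotation $\mathcal R$ through the angle $\sqrt2\pi/\omega=2\pi k+\pi/2$. Take $\rho=4C_1\omega^2\log(1/\omega)$. Variation of constants shows that orbits starting with $|\xi|\le\rho/2$ at $\Theta=\pi/2$ remain in the ball of radius $\rho$ for one cycle, and that
\[
|\Pi(\xi)-\mathcal R\xi|\le\rho/4+o(\rho),\qquad D\Pi=\mathcal R+o(1).
\]
The map $(1-\mathcal R)^{-1}(\Pi-\mathcal R)$ is then a contraction of $\{|\xi|\le\rho/2\}$ into itself. Its fixed point is a periodic chimera with $y=1+o(1)$ and $T\sim\pi/\omega$. This gives the assertions on the rates. The multipliers are complex conjugate, being close to $\pm i$. By Lemma~\ref{L1}, both have modulus $\sqrt{m_\perp}$.

\emph{Stability.} The product $\Xi\sin^2\Theta$ is continuous at spikes and has logarithmic derivative $2\omega e\cot\Theta$. Thus
\begin{equation}
\log m_\perp=\omega\oint(u+v+\gamma/4)\sin2\Theta\,dt .
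\label{mp}
\end{equation}
Let $\tilde O$ ignore powers of $\log(1/\omega)$. Along the orbit, $u$ and $e$ are $\tilde O(\omega^2)$, while $\oint|v|\,dt=\tilde O(\omega)$ and $\oint v^2dt=\tilde O(\omega^3)$. Let $\Phi(\Theta)$ be a fixed smooth $\pi$-periodic function. Since $2v=\frac{d}{dt}\log(1+u)$, integration by parts gives
\begin{equation}
\oint\Phi v\,dt=-\frac\omega2\oint\Phi'u\,dt+\tilde O(\omega^4)=\tilde O(\omega^2).
\label{ibp}
\end{equation}
Next we test the equation for $v$, including its jump, against $\Phi$:
\[
\oint\Phi u\,dt=\oint\Phi'\dot\Theta\,v\,dt+\gamma\Big[\pi\Phi(0)-{\rm p.v.}\!\int_0^\pi\Phi\cot\Theta\,d\Theta\Big]+\tilde O(\omega^3).
\]
The first term on the right is $\tilde O(\omega^3)$ by Eq.~\eqref{ibp}. Hence $\oint\Phi u\,dt=O(\omega^2)$ for every such $\Phi$, which improves Eq.~\eqref{ibp} to $\tilde O(\omega^3)$. For $\Phi=\sin2\Theta$ the bracket equals $-\pi$, and $\oint\sin2\Theta\,dt=\tilde O(\omega)$. Equation~\eqref{mp} now gives
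\[
\log m_\perp=-\pi\omega^3+\tilde O(\omega^4),
\]
which is negative for large $k$.
\end{pf}

\section{Chimera states in finite networks}

On finite rings, chimeras can be transients~\cite{WO}. We show that the states constructed above are permanent. The reason is that the finite-size terms $E_{\sigma1}$ are small in $L^4$, and their norms do not change in time.

\begin{lemma}\label{L2}
Equation~\eqref{net} has a local solution for all initial data. Consider a sequence of these problems whose initial data converge and whose profiles $E_{\sigma\tau}$ converge in $L^4$. Suppose that the limiting problem has a solution on $[0,T']$, unique on every initial subinterval. Then all maximal solutions eventually exist on $[0,T']$, and $(\hat w,\varphi)$ converges uniformly there.
\end{lemma}

\begin{pf}
While $\hat w$ stays in a compact subset of $\mathbb H^2$, each $\dot\varphi_\tau$ lies between two positive constants. Hence $E_{\sigma\tau}(\varphi_\tau(t))$ is bounded in $L^4$. Since $F_\sigma$ is quadratic, $d\hat w/dt$ is bounded in $L^2$. A subsequence of solutions therefore converges uniformly. Approximating the limiting profiles by continuous functions shows that $E_{\sigma\tau}(\varphi_\tau(t))$ converges in $L^4$. The limit thus solves the limiting problem.

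Applied to mollified profiles on a short interval, this proves local existence. It follows that solutions can be continued while they stay in a compact set. For the last claim, stop each solution when it leaves a compact neighborhood of the limiting orbit. By uniqueness, every subsequential limit is that orbit. The stopping times must then eventually exceed $T'$, and the whole sequence converges.
\end{pf}

Let population 2 be finite or Lorentzian, and let $V$ be one of its voltages. Its \emph{spread} $\mathcal S$ is $\max_i|V_i-V|$ in the finite case. In the Lorentzian case it is the distance from $V$ to the complex parameter of the Lorentzian. To remove the individual spikes of population 1, we set
\[
\tilde w=w_1-E_{11}(\varphi_1),\qquad \tilde V=V-E_{21}(\varphi_1).
\]

\begin{theorem}\label{T3}
Let $\Gamma$ be a stable periodic chimera of period $T$, started at a point $(w^0,V^0)$ where $V$ is finite and $\dot V\neq0$. For every $\epsilon>0$ there are $\epsilon'>0$ and $\theta<1$ with the following property. Suppose that population 2 is finite or Lorentzian, and that initially
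\begin{equation}
\|E_{11}\|_4+\|E_{21}\|_4+|\tilde w-w^0|+|\tilde V-V^0|+\mathcal S<\epsilon' .
\label{ini}
\end{equation}
Then every maximal solution exists for all $t\ge0$. There are times $0=t_0<t_1<\cdots$ such that
\[
|t_{k+1}-t_k-T|<\epsilon,\qquad |\tilde w(t_k)-w^0|+|\tilde V(t_k)-V^0|<\epsilon,\qquad \mathcal S(t_k)\le\theta^k\mathcal S(0).
\]
On $[t_k,t_{k+1}]$ we have $|y_1(t)-y_\Gamma(t-t_k)|<\epsilon$, and $V$ fires as often as in one period of $\Gamma$.
\end{theorem}

\begin{pf}
Let $\Pi$ be the return map of Eqs.~(\ref{chi},\ref{jump}) on the section $V=V^0$. By Lemma~\ref{L1}, there are $\theta\in(m_\perp,1)$ and a norm in which $\Pi$ is a $\theta$-contraction on all small balls $B$ around $w^0$.

At time $t_k$, absorb $\varphi_1$ into $\nu_1$. This preserves $\|E_{\sigma1}\|_4$. Represent population 2 afresh with $w_2=V+i$ and $\varphi_2=0$, so that $\tan\alpha_i=V_i-V$. The initial data of Eq.~\eqref{net} are then
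\[
\hat w_1=\tilde w-E_{12}(0),\qquad \hat w_2=\tilde V+i-E_{22}(0).
\]
As $\mathcal S\to0$, the profiles $E_{\sigma2}$ tend to $K_{\sigma2}$ in $L^4$, and locally uniformly away from $\pi/2$. In the Lorentzian case this is the convergence of Poisson integrals.

Suppose that $\tilde w(t_k)\in B$, $\tilde V(t_k)=V^0$ and $\mathcal S(t_k)<\epsilon'$. By Lemma~\ref{L2} and compactness, $(\hat w,\varphi)$ follows the corresponding solution of the chimera equations for a time $T+1$. The error is $o(1)$ as $\epsilon'\to0$, uniformly in $k$. Near the return time, $\varphi_2$ is away from $\pi/2$ modulo $\pi$. There the functions
\[
\tilde w=\hat w_1+E_{12}(\varphi_2),\qquad \tilde V=\operatorname{Re}\hat w_2+E_{22}(\varphi_2)+y_2\tan\varphi_2
\]
are continuous and close to their limits. Transversality gives a time $t_{k+1}$ with
\[
\tilde V(t_{k+1})=V^0,\qquad \tilde w(t_{k+1})=\Pi(\tilde w(t_k))+o(1)\in B .
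\]

By Eq.~\eqref{ws}, an initial deviation $\beta$ from $V$, real or complex, is mapped to
\[
\frac{y_2\sec^2\varphi_2}{1-\beta\tan\varphi_2}\,\beta .
\]
The prefactor is arbitrarily close to $m_\perp$ when $B$ and $\epsilon'$ are small. Hence $\mathcal S(t_{k+1})\le\theta\mathcal S(t_k)$, and the induction closes. The first step is the same, with $\Pi$ replaced by the transition map from a neighborhood of $(w^0,V^0)$. The remaining claims follow from the uniform closeness of $\hat w_1$ and $\varphi_2$.
\end{pf}

Population 2 thus synchronizes exponentially, while the voltages of population 1 keep a width bounded away from zero. Each neuron of population 1 fires $\pi^{-1}\int_0^ty_1\,dt+O(1)$ times up to time $t$. The frequency differences in Theorems~\ref{T1} and~\ref{T2} therefore persist.

For populations of $n$ neurons, take $w_1=w^0$, $\varphi_1=0$ and $\alpha_i=\pi i/(n+1)-\pi/2$, and start population 2 at $V^0$. This is the initialization rule of Ref.~\onlinecite{CPM}. As $n\to\infty$, $\nu_1$ tends to the uniform measure, and $E_{\sigma1}(0)=-g_{\sigma1}n^{-1}\log(n+1)\to0$. For every large $n$, condition~\eqref{ini} consequently holds on a nonempty open set of initial voltages in $\mathbb R^{2n}$.

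\section{A synchronization criterion for arbitrary coupling strength}

The KM predicts that chimeras require chemical coupling, and that its self and cross strengths must differ~\cite{CPM}. We now prove a quantitative version that holds at every strength when $g_sg_c>0$. Let $Z_\sigma=(w_\sigma-i)/(w_\sigma+i)$ be the Kuramoto order parameters of the NMM. Complete synchrony means $Z_1\bar Z_2=1$.

\begin{theorem}\label{T4}
Let $\eta\in\mathbb R$ and $|J_s-J_c|<2\pi\sqrt{g_sg_c}$, so that
\[
\lambda_*=\tfrac12\Big(g_s+g_c-\sqrt{(g_s-g_c)^2+\Delta^2}\Big)>0 .
\]
Then every periodic chimera is unstable. For Lebesgue-almost every initial condition in $\mathbb H^2$, the solution of the NMM $\dot w_\sigma=F_\sigma$ satisfies
\[
|1-Z_1\bar Z_2|=O(e^{-\lambda t})\qquad\text{for every }\lambda<\lambda_* .
\]
\end{theorem}

\begin{pf}
The maximum of the quotient $Q$ in Eq.~\eqref{sum} is $Q_*=g_s-\lambda_*\ge0$. Lemma~\ref{L1} gives $\det D\Pi\ge e^{2\lambda_*T}>1$, which proves the first claim.

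\emph{Global existence.} Let $H=\max_\sigma\log[(1+|w_\sigma|^2)/y_\sigma]$, whose sublevel sets are compact. Consider an interval on which $H\le k$, with $k$ large, so that $|w_\sigma|\le e^k$. With $\sigma'$ denoting the other population, set
\[
B=g_c\log|w_{\sigma'}+i|+j_c\arg(w_{\sigma'}+i)=O(k).
\]
Since $F_{\sigma'}/(w_{\sigma'}+i)=w_{\sigma'}+O(1+|w_\sigma|)$, the variable $U=w_\sigma-B$ obeys $\dot U=U^2+(2B-G)U+P$. Here $P$ is real and $P=O(k^2+|U|)$. Consequently
\[
\frac{d}{dt}\log\frac{|U|^2+k^2}{y_\sigma}
=\frac{2(P-k^2)\operatorname{Re}U+(2B-G)(|U|^2-k^2)}{|U|^2+k^2}=O(k).
\]
This logarithm differs from $\log[(1+|w_\sigma|^2)/y_\sigma]$ by $O(\log k)$. The time that $H$ needs to grow from $k/2$ to $k$ is thus bounded below independently of $k$, and no solution blows up.

\emph{An expanding volume.} We use a density function in the sense of Rantzer~\cite{Ra}. Put $d=w_1-\bar w_2=x+i(y_1+y_2)$. From Eq.~\eqref{nmm},
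\[
\frac{d}{dt}\log|d|^2=2(v_1+v_2-G)+2Q,\qquad
Q=\frac{(g_s-g_c)x^2+\Delta x(y_1-y_2)}{x^2+(y_1+y_2)^2}\le Q_* .
\]
Also $\frac{d}{dt}\log y_\sigma=2v_\sigma-G$, and the divergence of the NMM is $4(v_1+v_2-G)+2g_s$. The measure $\mathfrak m$ with density $(y_1y_2)^{\beta-2}|d|^{-2\beta}$ therefore expands at the rate
\[
2g_s-2\beta Q\ge c,\qquad c=2(g_s-\beta Q_*).
\]
Choose $\beta>1$ so close to $1$ that $c>0$.

\emph{Convergence.} Let
\[
D=\tfrac12|1-Z_1\bar Z_2|=\frac{|d|}{|w_1+i|\,|w_2+i|},\qquad \Psi=D^{2\beta}(1+|w_1|+|w_2|).
\]
The measure $D^{2\beta}\mathfrak m$ has the product density $\prod_\sigma y_\sigma^{\beta-2}|w_\sigma+i|^{-2\beta}$. As $\beta>1$, it follows that $\int\Psi\,d\mathfrak m<\infty$. A change of variables along the flow gives
\[
\int\Psi(w(t))\,d\mathfrak m(w(0))\le e^{-ct}\int\Psi\,d\mathfrak m .
\]
By Tonelli's theorem, $\int_0^\infty e^{c't}\Psi(w(t))\,dt<\infty$ for almost every initial condition, for each $c'<c$. Finally, $\dot D/D=O(1+|w_1|+|w_2|)$. The derivative of $e^{c't}D^{2\beta}$ is thus $O(e^{c't}\Psi)$, which is integrable. Hence $D=O(e^{-c't/(2\beta)})$. Letting $c'\uparrow c$ and $\beta\downarrow1$ along sequences gives every rate below $\lambda_*$.
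\end{pf}

\section{Conclusions}

The divergence of neural mass models at a collective spike can be removed, leaving the exact equations (\ref{chi},\ref{jump}). Their analysis shows that stable chimeras of identical QIF neurons do not require weak coupling. For tonically firing neurons, no strength of the gap junctions excludes them, provided that inhibition is strong enough and lies in the window of Theorem~\ref{T1}. With excitation they survive along an open cone of rays. Both families are permanent in large finite networks started near them. When $g_sg_c>0$, however, the need for unequal chemical couplings is exact, since stable chimeras require $|J_s-J_c|\ge2\pi\sqrt{g_sg_c}$.

These results are compatible with the simulations of Ref.~\onlinecite{CPM}. The window of Theorem~\ref{T1} has $J_c/J_s\to1$, whereas those simulations kept this ratio fixed below one. We have not estimated the threshold $J_0$, the required network size or the basins of attraction. It remains open whether inhibitory chimeras can persist to infinity along a ray, and whether attracting chimeras exist when $g_s=g_c=0$. Heterogeneous currents and a finite reset break the Watanabe--Strogatz structure and would need different arguments.

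\end{document}
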